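# The Noise Floor of Posterior Sampling with Score-Based Priors: Minimax Rates and Thresholds for Inverse Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Plug-and-play posterior samplers see the prior only through a score network, which has error $\eta$ at noise levels no smaller than some $\sigma>0$. Their Fisher information guarantees, including the recent one for ZO-APMC, stall at order $C_1^2\sigma^2+\eta^2$, where $C_1$ measures how fast smoothing changes the score. We determine how far any sampler can lower this floor. For $\eta\le C_1\sigma/e$ and $m$ linear measurements, the minimax error is, up to universal constants and in every ambient dimension,
$$C_1^2\sigma^2\,\min\Big\{1,\ \frac{m}{\log(C_1\sigma/\eta)}\Big\}.$$
The known floor is therefore optimal until the network is exponentially accurate in the number of measurements. We also find two thresholds across which the floor jumps by an unbounded factor. One is in the Lipschitz constant of a black-box likelihood. The other occurs exactly where Gaussian measurement noise falls below $\sigma$. The lower bounds allow unlimited computation and complete knowledge of the forward model.

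## 1 Introduction

We consider sampling from a posterior $\pi\propto e^{-f}p$ on $\mathbb R^d$ when the prior $p$ is available only through a score-based generative model. Sun et al. (2024) proved relative Fisher information (FI) guarantees for annealed Langevin sampling in this setting. Sahin, Sharif and Hashemi (2026) extended them to black-box forward models with ZO-APMC. Both bounds contain two terms that further iterations do not remove: the squared network error $\eta^2$, and the bias $C_1^2\sigma^2$ from the smallest noise level $\sigma$.

The bias could be a defect of the algorithms. Exact scores at level $\sigma$ determine the prior, so a better sampler might extrapolate an accurate network to zero noise. Our **first main contribution** is to measure exactly what extrapolation can gain. Classical deconvolution suggests a factor $\log(1/\eta)$. We show that this factor is divided by the number of measurements, so it disappears at the dimensions of imaging problems. The reason is that a prior can hide a slope inside a high-dimensional ball, and the likelihood can confine the posterior to that ball.

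Our **second main contribution** is to identify which likelihoods cause this loss. Weak likelihoods keep the full logarithmic gain in every dimension, and slightly stronger ones lose all of it.

With $n=\log(C_1\sigma/\eta)$, the results are as follows.

- For $m$ linear measurements, the minimax FI is of order $C_1^2\sigma^2\min\{1,m/n\}$. A matching statement holds in total variation (TV) for a family of strongly log-concave posteriors.
- For $G$-Lipschitz likelihood potentials, the floor jumps by a factor $\min\{d,n\}$ near $G\sigma=\sqrt n$.
- For many orthonormal measurements with Gaussian noise of standard deviation $\varsigma$, it jumps by a factor $n$ at $\varsigma=\sigma$.
- At fixed $\sigma$, under the decaying network error assumed for ZO-APMC, an accuracy $\varepsilon$ below the floor takes $\exp(\Omega(dC_1^2\sigma^2/\varepsilon))$ iterations for every sampler.

Appendix A discusses earlier work and the origins of our tools.

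## 2 Preliminaries

### 2.1 Inverse Problems with Score-Based Priors

The data $y=A(x)+\xi$ induce a likelihood $e^{-f(x)}$. Throughout, $f$ is $C^1$ and bounded below. For a prior $p$, write
$$\pi_p\propto e^{-f}p,\qquad p_t=p*\mathcal N(0,tI),\qquad s_t^p=\nabla\log p_t .$$
Thus $t$ is the squared noise level and $s_0^p$ is the true prior score. A network $S(x,t)$ approximates $s_t^p(x)$ for $t\ge\sigma^2$.

The symbols $c,C$ denote positive universal constants, and $\lesssim,\asymp$ hide such constants. A subscript $\varsigma$ or $\lambda$ allows dependence on that parameter.

### 2.2 The Floor in Fisher Information

Let $\mathrm{FI}(\nu\|\pi)=\int|\nabla\log(\nu/\pi)|^2d\nu$, set to $+\infty$ if $\nu$ has no weakly differentiable density. With a network of error $\eta$, the bound in Theorem 3 of Sahin et al. (2026) has the form
$$\mathrm{FI}(\bar\nu\|\pi_p)\lesssim C_1^2\sigma^2+\eta^2+o(1)\qquad\text{as the number of iterations grows.}\tag{1}$$
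We study the regime in which the first term dominates:
$$n:=\log(C_1\sigma/\eta)\ge1 .$$

## 3 Methods

We first define the minimax floor and compute it for linear measurements. We then turn to the two thresholds.

### 3.1 The Minimax Floor

**Assumption 1.** The prior is a probability density $p=e^{-h}$ with $h\in C^2$, $|\nabla h|\le1/\sigma$ and $\|\nabla^2h\|_{\rm op}\le1/(2\sigma^2)$. For a given constant $0<C_1\le\sigma^{-2}$, it satisfies $|s_t^p-s_0^p|\le C_1\sqrt t$ everywhere and for all $t>0$.

**Assumption 2.** The network satisfies $|S(x,t)-s_t^p(x)|\le\eta$ for all $x$ and all $t\ge\sigma^2$.

These correspond to Assumptions 2, 4 and 5 of Sahin et al., which also force $\nabla h$ to be bounded. We add that $\sigma$ is below the length scales set by the prior's constants. This addition only strengthens the lower bounds.

Let $\mathcal P(S)$ be the set of priors satisfying both assumptions for the network $S$. Define
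$$\mathcal F(f)=\sup_{S:\,\mathcal P(S)\neq\emptyset}\ \inf_\nu\ \sup_{p\in\mathcal P(S)}\mathrm{FI}(\nu\|\pi_p).$$
The output law of a sampler is determined by $S$ and $f$. Hence $\mathcal F(f)$ is the best worst-case guarantee with unlimited access to both.

Our lower bounds rest on the following example. It uses the network $S\equiv0$, which meets any additional norm or Lipschitz condition on networks.

**Proposition 1.** *Let $1\le k\le\min\{d,n\}$ be an integer. There are two priors in $\mathcal P(0)$ whose scores differ by at least $cC_1\sigma\sqrt{k/n}$ throughout the cylinder $\{|(x_1,\dots,x_k)|\le c\sigma k/\sqrt n\}$.*

The network misses frequencies above $\sqrt n/\sigma$, up to a constant. A bump of radius $r$ in $\mathbb R^k$ has almost no content at frequencies below $ck/r$, so it can be hidden when $r\asymp\sigma k/\sqrt n$. Smoothing moves a point by about $\sqrt{kt}$, so Assumption 1 allows the bump a slope of order $C_1r/\sqrt k$. The next result shows that this example is extremal.

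**Proposition 2.** *Suppose $f$ is $G$-Lipschitz along a subspace of codimension $m\in\{0,\dots,d\}$. For every $S$ and all $p,q\in\mathcal P(S)$,*
$$\mathrm{FI}(\pi_q\|\pi_p)\lesssim C_1^2\sigma^2\min\Big\{1,\ \frac{m+1}{n}+\exp\Big(-\frac{c\sqrt n}{1+G\sigma}\Big)\Big\}.$$

Returning the posterior of any consistent prior therefore attains this bound. Together, the two propositions give our main result.

**Theorem 1.** *Let $1\le m\le d$. The supremum of $\mathcal F(f)$ over potentials $f(x)=\phi(Ax)$ with $A\in\mathbb R^{m\times d}$ satisfies*
$$\sup_f\mathcal F(f)\asymp C_1^2\sigma^2\min\{1,m/n\}.$$
*The lower bound holds for every $A$ with orthonormal rows, every $y$, and Gaussian noise of any standard deviation $\varsigma\le c\sigma\sqrt{\min\{1,m/n\}}$. Moreover, every potential $f$, of any form, has $\mathcal F(f)\gtrsim C_1^2\sigma^2/n$.*

In particular, (1) is unimprovable whenever $\eta\ge C_1\sigma e^{-m}$. The obstruction is also present in TV.

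**Corollary 1.** *Take $A=I_d$ and Gaussian noise of a suitable level $\varsigma\asymp\sigma\sqrt{\min\{1,d/n\}}$. Every posterior is strongly log-concave, with Poincaré constant at most $2\varsigma^2$. The minimax squared TV error is of order $\varsigma^2\,C_1^2\sigma^2\min\{1,d/n\}$.*

### 3.2 Black-Box and Gaussian Likelihoods

Let $\mathcal F_G$ be the supremum of $\mathcal F(f)$ over $G$-Lipschitz potentials with Lipschitz gradient. These are the likelihoods allowed for ZO-APMC.

**Theorem 2.** *In every dimension $d$,*
$$\mathcal F_G\asymp\begin{cases}C_1^2\sigma^2/n,& G\sigma\le c\sqrt n/\log(2n),\\ C_1^2\sigma^2\min\{1,d/n\},& G\sigma\ge C\sqrt n.\end{cases}$$

Sahin et al. obtain polynomial iteration complexity when the network error at iteration $j$ decays as $j^{-1/2}$. Their proof also decreases $\sigma$ with the iteration budget. That step is necessary for every sampler.

**Corollary 2.** *Let $\varepsilon\le cC_1^2\sigma^2$. There are a potential with Lipschitz constant $O(C_1\sqrt{d/\varepsilon})$ and smoothness $O(C_1^2/\varepsilon)$, two priors satisfying Assumption 1, and an initial law within KL divergence $O(d)$ of both posteriors, with the following property. Suppose a sampler calls the network only at $t\ge\sigma^2$, and the answers at iteration $j$ may have error $j^{-1/2}$. To guarantee $\mathrm{FI}\le\varepsilon$, it needs*
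$$N\ge(C_1\sigma)^{-2}\exp\big(c\,d\,C_1^2\sigma^2/\varepsilon\big)\quad\text{iterations.}$$

For Gaussian noise, the transition can be located exactly.

**Theorem 3.** *Let $f(x)=|y-Ax|^2/(2\varsigma^2)$, where $A$ has $m$ orthonormal rows. With constants depending only on $\varsigma/\sigma$:*

1. *If $\varsigma>\sigma$, then $\mathcal F(f)\asymp C_1^2\sigma^2/n$ for all $m,d,n$.*
2. *If $\varsigma<\sigma$ and $m/n$ is large enough, then $\mathcal F(f)\asymp C_1^2\sigma^2$.*

*Part 1 holds for every $A$ with $\|A\|_{\rm op}\le1$.*

With many measurements, a more accurate network thus lowers the floor if it was trained below the measurement noise. If it was trained above that noise, it does not, short of exponential accuracy. All proofs are in Appendix B.

## 4 Conclusion

The smoothing bias in the ZO-APMC guarantee comes from the information available to the sampler. It can be reduced by a factor of order $\max\{1,\log(C_1\sigma/\eta)/m\}$ and no more.

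Three questions remain. Our upper bounds are information-theoretic, and we give no efficient sampler attaining them. Theorem 2 locates its threshold only within a factor $\log(2n)$. Finally, like the guarantees they address, our results are worst-case for a given $y$; the floor averaged over the data may be smaller.

## Appendix A. Comparison to Related Work

### A.1 Sampling with Exact and Inexact Scores

Balasubramanian et al. (2022) introduced FI as a stationarity criterion. Chewi et al. (2023) and Chewi and Wibisono (2026) bound its query complexity for an exactly known potential, where there is no floor. Gu et al. (2026) and Giapitzakis et al. (2026) study the limits imposed by score error on unconditional sampling. Gupta et al. (2024) prove cryptographic hardness of posterior sampling. Our obstruction is different: it comes from the missing noise levels and persists with unlimited computation.

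Half-denoising (Hyvärinen, 2024; Beyler and Bach, 2025) improves the order of the smoothing bias in weaker metrics or under extra derivatives. Theorem 1 excludes such a gain in FI under Assumption 1 when $\eta$ is polynomially small.

### A.2 Deconvolution and the Backward Heat Equation

Logarithmic rates in fixed dimension are classical (John, 1960; Carroll and Hall, 1988; Fan, 1991). The sinusoidal example behind the last sentence of Theorem 1 belongs to this tradition. To our knowledge, the rate $\min\{1,m/n\}$ and both thresholds are new.

The volume estimate in Proposition 1 is in the spirit of Donoho and Stark (1989). Proposition 2 combines analytic continuation in time (Miller, 1975) with exponentially weighted semigroup bounds (Davies, 1995). Theorem 3 uses the frequency method of Agmon and Nirenberg (1967), with Gaussian weights as in Poon (1996). Bruna and Han (2024) use the related idea of transporting a Gaussian likelihood along the noising process.

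## Appendix B. Theoretical Results

**Notation.** We rescale space so that $\sigma=1$. This multiplies FI by $\sigma^2$ and replaces $G,\varsigma$ by $G\sigma,\varsigma/\sigma$. The constant $C_1$ becomes $\kappa:=C_1\sigma^2\le1$, and the network error becomes $\eta=\kappa e^{-n}$. The assumptions are invariant under rigid motions.

We write $P_t$ for convolution with $\mathcal N(0,tI)$, and $x=(x',x'')$ for a splitting of the coordinates. Hessians are measured in operator norm.

For $p,q\in\mathcal P(S)$, put $v_t=s_t^q-s_t^p$. Then $\mathrm{FI}(\pi_q\|\pi_p)=\int|v_0|^2d\pi_q$, and
$$|v_t-v_0|\le2\kappa\sqrt t,\qquad |v_t|\le2\eta\ \ (t\ge1),\qquad |v_0|\le4\kappa.\tag{2}$$

Call a bounded $\varphi\in C^2(\mathbb R^k)$ *invisible* if
$$\|\nabla\varphi\|_\infty\le\frac\kappa4,\qquad\|\nabla^2\varphi\|_\infty\le\frac{\kappa}{4\sqrt k},\qquad\|\nabla\log P_1e^\varphi\|_\infty<\eta.$$
For $\delta>0$ and $x'\in\mathbb R^k$, let $p^\varphi\propto\exp\big(\varphi(x')-\delta\sqrt{1+|x|^2}\big)$, with posterior $\pi^\varphi$. We write $p^\circ,\pi^\circ$ when $\varphi=0$.

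### B.1 Lemmas

The first two lemmas turn invisible functions into lower bounds.

**Lemma 1.** *If $\varphi$ is invisible, then $p^\varphi\in\mathcal P(0)$ for all small $\delta$.*

*Proof.* For $\delta\le\kappa/4$, the score is bounded by $1/2$ and the Hessian bound holds.

We have $s_t(x)=\mathbb E\,s_0(Z)$, where $Z$ has density proportional to $p^\varphi(z)e^{-|z-x|^2/2t}$. For a block $J$ of $j$ coordinates, integration by parts gives
$$\mathbb E|Z_J-x_J|^2=jt+t\,\mathbb E\langle Z_J-x_J,s_0(Z)_J\rangle .$$
Hence $\mathbb E|Z_J-x_J|\le\sqrt{jt}+t/2$. Using $j=k$ for $\varphi$ and $j=d$ for the other term,
$$|s_t-s_0|\le\min\Big\{\frac\kappa2,\ \frac\kappa4\sqrt t+\frac{\kappa t}8\Big\}+\delta\min\Big\{2,\ \sqrt{dt}+\frac t2\Big\}\le\Big(\frac\kappa2+\delta(\sqrt d+1)\Big)\sqrt t .$$
This proves Assumption 1 for small $\delta$.

For $t\ge1$, the score $s_t$ is an average of $s_1$, so $\|s_t\|_\infty\le\|s_1\|_\infty$. Since $|\log(p^\circ(z)/p^\circ(x))|\le\delta|z-x|$ and $\varphi,\nabla\varphi$ are bounded, $s_1\to\nabla\log P_1e^\varphi$ uniformly as $\delta\to0$. This proves Assumption 2. ∎

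**Lemma 2.** *Let $M=\max\{\mathrm{FI}(\nu\|\pi^\circ),\mathrm{FI}(\nu\|\pi^\varphi)\}$.*

*(a) $\int|\nabla\varphi|^2d\nu\le4M$.*

*(b) Suppose $f(x)=\phi(|x'|)+f_1(x'')$, with $\phi'\ge0$ everywhere and $\phi'\ge b>0$ on $[r,\infty)$. If $M\le1/4$ and $\delta\le1/2$, then $\nu(|x'|>r)\le(k/r+1)/b$.*

*Proof.* Part (a) is the triangle inequality in $L^2(\nu)$.

For (b), let $W=(x'/\max\{|x'|,r\},0)$. Then $|W|\le1$, $\operatorname{div}W\le k/r$ and $\langle W,\nabla f\rangle\ge b\mathbf 1_{|x'|>r}$. Pair the identity
$$\nabla f=\nabla\log(\nu/\pi^\circ)+\nabla\log p^\circ-\nabla\log\nu$$
with $W$ times a cutoff at radius $R$, and integrate against $\nu$. After integration by parts, the right side is at most $\sqrt M+\delta+k/r+O(1/R)$. Let $R\to\infty$ and use Fatou's lemma. ∎

The next two lemmas concern complex time. For $\Re z>0$, the Gaussian kernel still defines $P_z$. Put
$$\theta=|z|/\Re z,\qquad\omega=|z|^2/\Re z .$$
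Let $x'\in\mathbb R^m$. Let $\rho$ be a probability density on $\mathbb R^{d-m}$ such that $\log\rho$ is $\Gamma$-Lipschitz, and define
$$\|u\|_\rho=\sup_{x'}\|u(x',\cdot)\|_{L^2(\rho)}.$$
When $m=d$, this is the supremum norm.

**Lemma 3.** *If $\varphi:\mathbb R^d\to\mathbb C$ is $b$-Lipschitz and $u$ is bounded, continuous and possibly vector-valued, then*
$$\|e^{-\varphi}P_z(e^\varphi u)\|_\rho\le(2\theta)^{m/2}e^{(2b^2+\Gamma^2/4)\omega}\|u\|_\rho .$$

*Proof.* Factor the operator into its parts acting on $x'$ and on $x''$.

The heat kernel in $x'$ has modulus $\theta^{m/2}$ times the density of $\mathcal N(0,\omega I_m)$. By Minkowski's inequality, with $\xi\sim\mathcal N(0,I_m)$, the first factor has norm at most
$$\theta^{m/2}\,\mathbb Ee^{b\sqrt\omega|\xi|}\le\theta^{m/2}e^{b^2\omega}\,\mathbb Ee^{|\xi|^2/4}=(2\theta)^{m/2}e^{b^2\omega}.$$

For the second factor, fix $x'$. Let $U_s$ be the heat evolution of $e^\varphi u$ in $x''$ for time $sz$, where $0\le s\le1$. The function $\psi=\frac12\log\rho-\Re\varphi$ is Lipschitz with constant $b'=\Gamma/2+b$. In the norm of $L^2(e^{2\psi}dx'')$, integration by parts gives
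$$\frac d{ds}\|U_s\|^2\le-\Re z\,\|\nabla U_s\|^2+2|z|b'\|\nabla U_s\|\|U_s\|\le b'^2\omega\|U_s\|^2 .$$
This is justified because $U_s$ and its derivatives are $O(e^{\Re\varphi})$ for $s>0$. The second factor therefore has norm at most $e^{b'^2\omega/2}\le e^{(b^2+\Gamma^2/4)\omega}$. ∎

**Lemma 4.** *Let $\alpha,\beta,N\ge0$. Suppose $\Psi$ is holomorphic on $\Re z>0$, with $|\Psi|\le(2\theta)^\alpha e^{\beta\omega}$ everywhere and $|\Psi|\le e^{-N}$ on $[1,2]$. For $0<t\le1/e$,*
$$\log|\Psi(t)|\le\alpha\log4+\beta t\log^2(e/t)-cNt .$$

*Proof.* Put $L=\log(e/t)\ge2$, $\gamma=1-1/L$ and $R=2e/t$. For $\Re w>0$, set $z(w)=((1+w)/R)^\gamma$. Then $z(1)=t$, and $z$ maps $[R,3R/2]$ into $[1,2]$.

Since $|\arg z|=\gamma|\arg(1+w)|$, we have both $\theta\le|1+w|$ and $\theta\le1/\cos(\gamma\pi/2)\le L$. The latter gives $\omega=\theta^2\Re z\le L^2\Re z$. Consequently
$$H(w)=\Psi(z(w))\,(2+2w)^{-\alpha}e^{-\beta L^2z(w)}$$
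is holomorphic, bounded by $1$, and bounded by $e^{-N}$ on $[R,3R/2]$.

Let $\mathsf h$ be the harmonic measure of $[1,3/2]$ in the right half-plane slit along that segment. The two-constants theorem gives $\log|H(1)|\le-N\mathsf h(1/R)$. By Hopf's lemma, $\mathsf h(u)\ge cu$ on $(0,1/2]$. Substituting the definition of $H(1)$ finishes the proof. ∎

### B.2 Proof of Proposition 1

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. On $\mathbb R^k$, let $g(x)=ax_1\chi(|x|/r)$. There is a universal $C_0\ge2$ such that
$$|g|\le2ar,\qquad|\nabla g|\le C_0a,\qquad\|\nabla^2g\|\le C_0a/r.$$
For a small universal $\varrho\in(0,1)$, choose
$$r=\frac{\varrho k}{\sqrt n},\qquad a=\frac{\kappa r}{16C_0\sqrt k}\asymp\kappa\sqrt{\frac kn},\qquad\Lambda=2\sqrt n.\tag{3}$$
Since $k\le n$, we have $r\le\varrho\sqrt k$ and $2ar\le k$. The constants $C$ below do not depend on $\varrho$.

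*Removing the low frequencies.* The Fourier transform of $e^g-1$ is bounded by $I=2are^k\operatorname{vol}(B_{2r})$. Let $u$ be the part of $e^g-1$ with frequencies in $B_\Lambda$. It is real and smooth. Using $\operatorname{vol}(B_R)\le(2\pi eR^2/k)^{k/2}$ and $r\Lambda=2\varrho k$, we get for $j=0,1,2$
$$\|\nabla^ju\|_\infty\le(2\pi)^{-k}I\operatorname{vol}(B_\Lambda)\Lambda^j\le2are^k\Big(\frac{2er\Lambda}k\Big)^k\Lambda^j\le ar^{1-j}(C\varrho)^k.$$
Also $\|\nabla^je^{-g}\|_\infty\le C^kr^{-j}$, because $2ar\le k$. For small $\varrho$, the product $\zeta=ue^{-g}$ therefore satisfies
$$\|\nabla^j\zeta\|_\infty\le ar^{1-j}/(4k),\qquad j=0,1,2 .$$
In particular $|\zeta|\le1/4$, and we may define
$$\varphi=\log(e^g-u)=g+\log(1-\zeta).$$
The last term has gradient at most $a/2$ and Hessian at most $a/r$. Hence
$$|\varphi|\le k+1,\qquad|\nabla\varphi|\le2C_0a\le\frac\kappa4,\qquad\|\nabla^2\varphi\|\le\frac{2C_0a}r\le\frac{\kappa}{4\sqrt k},$$
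and
$$\partial_1\varphi\ge a/2\quad\text{on }B_r.\tag{4}$$

*Invisibility.* The Fourier transform of $e^\varphi-1$ is bounded by $I$ and vanishes on $B_\Lambda$. Outside this ball, $e^{-|\xi|^2/2}\le e^{-n}e^{-|\xi|^2/4}$. For $j=0,1$ and small $\varrho$,
$$\|\nabla^jP_1(e^\varphi-1)\|_\infty\le\frac{Ie^{-n}}{(2\pi)^k}\int|\xi|^je^{-|\xi|^2/4}d\xi\le\sqrt{2k}\,Ie^{-n}\le a(C\varrho)^ke^{-n}\le ae^{-n}.$$
The third inequality uses $r\le\varrho\sqrt k$. Since $a\le\kappa/32$, it follows that $\|\nabla\log P_1e^\varphi\|_\infty\le2ae^{-n}<\eta$.

Thus $\varphi$ is invisible. By Lemma 1 and (4), the priors $p^\circ$ and $p^\varphi$ have the required properties. ∎

### B.3 Proof of Proposition 2

Choose coordinates so that $f$ is $G$-Lipschitz in $x''\in\mathbb R^{d-m}$, and set $\Gamma=1+G$. Under $\pi_q$, every conditional density of $x''$ given $x'$ has a $\Gamma$-Lipschitz logarithm. It suffices to prove, for every such density $\rho$, that
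$$\|v_0\|_\rho^2\lesssim\kappa^2\min\{1,t_*\},\qquad t_*=\frac{C_*(m+1)}n+\exp\Big(1-\frac{\sqrt n}{C_*\Gamma}\Big),$$
where $C_*$ is a large universal constant. By (2), we may assume $t_*\le1/e$. Then $n\ge C_*(m+1)$ and $n\ge C_*^2\Gamma^2$.

*Step 1: a holomorphic substitute for the score difference.* Scores can have poles in complex time, so we work with
$$F_z=\frac{p_z\nabla q_z-q_z\nabla p_z}{pq},\qquad p_z=P_zp,\quad q_z=P_zq.$$
This is holomorphic in $z$, and bounded in $x$ locally uniformly in $z$.

Let $\varphi_\zeta=\log p+\zeta\log(q/p)$ and $T_\zeta u=e^{-\varphi_\zeta}P_z(e^{\varphi_\zeta}u)$. For $\zeta\in[0,1]$, the function $\varphi_\zeta$ is $1$-Lipschitz. For complex $\zeta$ within distance $1/(4\kappa\sqrt\omega)$ of $[0,1]$, it is $(1+\omega^{-1/2})$-Lipschitz by (2). For these $\zeta$, Lemma 3 gives the operator bound
$$\|T_\zeta\|\le K(z):=e^4(2\theta)^{m/2}e^{5\Gamma^2\omega}.$$
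Cauchy's estimate in $\zeta$ then shows that $D=T_1-T_0$ has norm at most $4\kappa\sqrt\omega\,K(z)$. Since $\nabla p_z=P_z(ps_0^p)$, and likewise for $q$,
$$F_z=(T_01)\,(T_1v_0+Ds_0^p)-(D1)\,(T_0s_0^p).$$

Fix $x'$. All integrals below are over $x''$. By Cauchy–Schwarz and $|s_0^p|\le1$,
$$\int|F_z|\,d\rho\le K(z)^2\big(\|v_0\|_\rho+8\kappa\sqrt\omega\big).\tag{5}$$
For real $z$, we have $F_z=(T_01)(T_11)v_z$. Hence (2) gives
$$\int|F_z|\,d\rho\le2\eta K(z)^2\qquad\text{for }z\in[1,2].\tag{6}$$

*Step 2: continuation to small times.* Fix $t\in[t_*,1/e]$ and put $V=\|v_0\|_\rho+\kappa\sqrt t$. Choose a measurable real unit vector field $\mathbf e$ with $F_t\cdot\mathbf e=|F_t|$, and set
$$\Psi(z)=\frac{\int F_z\cdot\mathbf e\,d\rho}{V\,(1+\sqrt{z/t})}.$$
We have $|1+\sqrt{z/t}|\ge\max\{1,\sqrt{|z|/t}\}$. So (5) gives
$$|\Psi|\le9\sqrt\theta\,K^2\le(2\theta)^{m+15}e^{10\Gamma^2\omega}.$$
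On $[1,2]$, (6) gives $|\Psi|\le2e^{-n}K^2\le e^{-n/2}$ if $C_*$ is large. Thus Lemma 4 bounds $\int|F_t|\,d\rho=2V\Psi(t)$.

To return to $v_t$, note that $|v_t|=|F_t|\,(p/p_t)(q/q_t)$. Jensen's inequality gives $p/p_t\le p\,P_t(1/p)$, so $\|p/p_t\|_\rho\le K(t)$ by Lemma 3. The same holds for $q$. Applying Cauchy–Schwarz twice,
$$\Big(\int|v_t|^{1/2}d\rho\Big)^2\le K(t)^2\int|F_t|\,d\rho\le V\exp\big(C(m+1)+C\Gamma^2t\log^2(e/t)-cnt\big).$$
Because $t\ge t_*$, the two positive terms in the exponent sum to at most $2Cnt/C_*$. For large $C_*$, the right side is at most $Ve^{-2c'nt}$ with $c'$ universal.

*Step 3: summing over scales.* Markov's inequality gives $\rho(|v_t|>V/2)\le2e^{-c'nt}$. Let $Y=(|v_0|-\frac12\|v_0\|_\rho)_+$. By (2), $Y\le4\kappa$ and
$$\rho(Y>3\kappa\sqrt t)\le2e^{-c'nt}\qquad\text{for all }t\in[t_*,1/e].$$
Therefore
$$\int Y^2d\rho=9\kappa^2\int_0^2\rho(Y>3\kappa\sqrt t)\,dt\le9\kappa^2\Big(t_*+\frac2{c'n}+4e^{-c'n/e}\Big)\lesssim\kappa^2t_*.$$
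Taking the supremum over $x'$ yields $\|v_0\|_\rho\le\frac12\|v_0\|_\rho+C\kappa\sqrt{t_*}$. The norm is finite by (2), so the claim follows. ∎

### B.4 Proof of Theorem 1

*Upper bound.* The potential is constant along $\ker A$. Apply Proposition 2 with $G=0$, and use $e^{-c\sqrt n}\lesssim1/n$.

*Lower bound.* Let $k=\min\{m,\lfloor n\rfloor\}$, and take $\varphi,r,a$ from B.2. Suppose $f$ satisfies Lemma 2(b) with
$$b=4k/r=4\sqrt n/\varrho.\tag{7}$$
For any $\nu$, either $M>1/4$ or $\nu(|x'|\le r)\ge1/2$. In the second case, (4) and Lemma 2(a) give $4M\ge a^2/8$. In both cases $M\ge a^2/32$, so
$$\mathcal F(f)\ge a^2/32\asymp\kappa^2\min\{1,m/n\}.\tag{8}$$
After a rigid motion, the Gaussian potential in the theorem is $\sum_{i\le m}x_i^2/(2\varsigma^2)$. It satisfies (7) when $\varsigma^2\le r^2/(4k)=\varrho^2k/(4n)$.

*Arbitrary $f$.* Now let $\Lambda=\sqrt{2n}$ and $a=\kappa/(16\Lambda)$. On $\mathbb R$, define
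$$\varphi_j(x)=\log\Big(1+\frac a\Lambda\sin\big(\Lambda x+j\pi/2\big)\Big),\qquad j=0,1.$$
We have $a/\Lambda\le1/32$, $|\varphi_j'|\le2a$ and $|\varphi_j''|\le2a\Lambda+4a^2\le\kappa/4$. The operator $P_1$ multiplies the sine by $e^{-n}$, so both functions are invisible.

Everywhere, $(\varphi_0')^2+(\varphi_1')^2\ge a^2/2$. By Lemma 2(a), every $\nu$ has FI at least $a^2/16\asymp\kappa^2/n$ relative to one of $\pi^\circ,\pi^{\varphi_0},\pi^{\varphi_1}$. ∎

### B.5 Proof of Corollary 1

Translate so that $y=0$. Take $k=\min\{d,\lfloor n\rfloor\}$, the parameters (3), and $\varsigma^2=r^2/(4k)\le1$. Every posterior potential has Hessian at least $(\varsigma^{-2}-\frac12)I$, so $C_{\rm PI}\le2\varsigma^2$. The upper bound follows from Theorem 1 and the inequality $\|\nu-\pi\|_{\rm TV}^2\le4C_{\rm PI}\,\mathrm{FI}(\nu\|\pi)$ (Guillin et al., 2009, Theorem 3.1).

For the lower bound, let $E=\{x_1\ge\varsigma/10,\ |x'|\le r\}$, and let $E^-$ be its reflection in the first coordinate. The $\mathcal N(0,\varsigma^2I)$ measure of $E$ is at least $0.46-0.25$. So for small $\delta$, $\pi^\circ(E)=\pi^\circ(E^-)\ge1/5$.

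By (4), $\pi^\varphi(E)\ge e^{a\varsigma/10}\pi^\varphi(E^-)$. The TV distance $\Delta$ between $\pi^\circ$ and $\pi^\varphi$ therefore satisfies
$$2\Delta\ge\pi^\varphi(E)-\pi^\varphi(E^-)\ge\frac{a\varsigma}{10}\Big(\frac15-\Delta\Big).$$
Hence $\Delta\gtrsim a\varsigma$. Every $\nu$ is at distance at least $\Delta/2$ from one of the two posteriors. ∎

### B.6 Proof of Theorem 2

In the first regime, $\exp(-c\sqrt n/(1+G))\lesssim1/n$. Proposition 2 with $m=0$ gives the upper bound. The last sentence of Theorem 1 gives the lower bound.

In the second regime, Proposition 2 with $m=d$ gives the upper bound. For the lower bound, take $k=\min\{d,\lfloor n\rfloor\}$ and the Huber potential
$$f(x)=\phi(|x'|),\qquad\phi'(u)=\frac{4k}r\min\{u/r,1\}.\tag{9}$$
It has Lipschitz constant $4\sqrt n/\varrho$ and smoothness $4n/(\varrho^2k)$. It satisfies (7), so (8) applies with $m=d$. ∎

### B.7 Proof of Corollary 2

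We use the original units. Set $n=c'dC_1^2\sigma^2/\varepsilon$ and $\eta=C_1\sigma e^{-n}$. If $\varepsilon\le c'C_1^2\sigma^2$, then $n\ge d$.

Take the potential (9) with $k=d$, and the priors $p^\circ,p^\varphi$. The potential has the stated constants. The initial law $\pi^\circ$ is within KL divergence $2\|\varphi\|_\infty\le2d+2$ of both posteriors.

For small $c'$, the proof of (8) shows that no single law has FI at most $\varepsilon$ relative to both posteriors. If $N^{-1/2}\ge\eta$, the answer $0$ is admissible for both priors during the first $N$ iterations, and the output law is the same for both. Hence $N>\eta^{-2}$. ∎

### B.8 Proof of Theorem 3

**Part 1.** The lower bound is in Theorem 1. For the upper bound, fix $p,q\in\mathcal P(S)$, and put $\lambda=\varsigma^{-2}<1$ and $\beta=1/(1-\lambda)$.

Let $\mathcal W$ be the set of probability densities proportional to $\exp(-\frac12\langle x,Qx\rangle+\psi(x))$, where $0\preceq Q\preceq\lambda I$ and $\psi\in C^1$ is $1$-Lipschitz. After a translation, $\pi_q\in\mathcal W$. We will show that
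$$X:=\sup_{\mu\in\mathcal W}\|v_0\|_{L^2(\mu)}\le C_\lambda\kappa/\sqrt n .$$

Assume $X>0$, and put $\tau=(X/(8\kappa))^2$, which is at most $1/4$ by (2). Choose $\mu\in\mathcal W$, with parameters $Q,\psi$, such that $\|v_0\|_{L^2(\mu)}\ge3X/4$. From now on, norms and inner products of functions are those of $L^2(\mu)$. For $t\in[0,1]$, define
$$M_t=(I-(t-\tau)Q)^{1/2},\qquad\Sigma_t=M_t^{-2},\qquad u_t(x)=v_t(M_tx),\qquad H(t)=\|u_t\|^2.$$
Since $M_0\succeq I$ commutes with $Q$, the image of $\mu$ under $M_0$ lies in $\mathcal W$. Also $M_\tau=I$, and $|v_\tau-v_0|\le X/4$ by (2). Thus
$$H(0)\le X^2,\qquad H(\tau)\ge X^2/4,\qquad H(1)\le4\eta^2.\tag{10}$$

*The equation for $u$.* Scores satisfy $\partial_ts=\frac12\Delta s+(s\cdot\nabla)s$. Subtracting the two equations gives
$$\partial_tv=\tfrac12\Delta v+(s_t^q\cdot\nabla)v+(\nabla s_t^p)v .$$
Here $|s_t^q|\le1$. Moreover $\nabla s_t^p=t^{-2}\operatorname{Cov}(Z)-t^{-1}I$, where $Z$ has density proportional to $p(z)e^{-|z-x|^2/2t}$. The Cramér–Rao and Brascamp–Lieb inequalities put this covariance between $(1/t+\frac12)^{-1}I$ and $(1/t-\frac12)^{-1}I$. So $\|\nabla s_t^p\|\le1$ for $t\le1$.

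Let $\mathcal A_tu=-\frac1{2\mu}\operatorname{div}(\mu\Sigma_t\nabla u)$, acting on each component. The chain rule gives $\partial_tu=-\mathcal A_tu+R$, where
$$R_i=\big(s_t^q-\tfrac12M_t^{-1}\nabla\psi\big)\cdot M_t^{-1}\nabla u_i+\big((\nabla s_t^p)u\big)_i,$$
and the scores are evaluated at $M_tx$. Put
$$E=\langle\mathcal A_tu,u\rangle=\tfrac12\sum_i\|M_t^{-1}\nabla u_i\|^2.$$
From $\Sigma_t\preceq\beta I$ we obtain
$$\|R\|^2\le9\beta(E+H),\qquad\Sigma_t'=Q\Sigma_t^2\preceq\beta\Sigma_t .$$
For $t>0$, all derivatives of $v_t$ are bounded, and $Qx\in L^2(\mu)$. This justifies the differentiations and integrations by parts here and below.

*The frequency.* Where $H>0$, let $J=E/H$ and $w=\mathcal A_tu-Ju$. Then $\langle w,u\rangle=0$, and
$$J'\le\beta J+\frac2H\big(-\|w\|^2+\langle w,R\rangle\big)\le\beta J+\frac{\|R\|^2}{2H}\le6\beta(J+1).\tag{11}$$
From $H'=-2E+2\langle R,u\rangle$ and $6\sqrt{\beta(J+1)}\le J+10\beta$,
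$$J-10\beta\le-(\log H)'\le3J+10\beta.\tag{12}$$

The left inequality, integrated backward from $\tau$, shows that $H>0$ on $[0,\tau]$. By (10) and the mean value theorem, some $t_0\in(0,\tau)$ has $J(t_0)\le(\log4)/\tau+10\beta$.

By (11), $J\le C_\lambda/\tau$ after $t_0$ for as long as $H>0$. The right inequality in (12) then keeps $H$ positive up to time $1$, and gives
$$4\kappa^2e^{-2n}\ge H(1)\ge H(\tau)e^{-C_\lambda/\tau}\ge16\kappa^2\tau e^{-C_\lambda/\tau}.$$
Thus $\tau\le C_\lambda/n$, which is the required bound on $X$.

**Part 2.** The upper bound follows from (2). For the lower bound, use a rigid motion to write $f=|x'|^2/(2\varsigma^2)$, with $x'\in\mathbb R^m$ and $\varsigma<1$.

Take a smooth cutoff $\chi$ with values in $[0,1]$, equal to $1$ up to $\varsigma^{2/3}$ and $0$ beyond $\varsigma^{1/3}$. Let
$$\varphi(x')=ax_1\chi(|x'|/\sqrt m),\qquad a=c_\varsigma\kappa.$$
For small $c_\varsigma$, the first two invisibility conditions hold and $|\varphi|\le\sqrt m$. With $\xi\sim\mathcal N(0,I_m)$, Anderson's inequality and the lower tail of the chi-squared distribution give
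$$\|\nabla\log P_1e^\varphi\|_\infty\le\kappa e^{2\sqrt m}\,\mathbb P\big(|\xi|\le\varsigma^{1/3}\sqrt m\big)\le\kappa e^{2\sqrt m-c_\varsigma'm}.$$
This is less than $\eta$ when $m\ge C_\varsigma n$, so $\varphi$ is invisible.

Apply Lemma 2(b) with $k=m$, $r=\varsigma^{2/3}\sqrt m$ and $b=r/\varsigma^2$. Either $M>1/4$, or
$$\nu(|x'|\le r)\ge1-\varsigma^{2/3}-m^{-1/2}\ge\tfrac12(1-\varsigma^{2/3}),$$
after enlarging $C_\varsigma$. Since $|\nabla\varphi|=a$ on this set, Lemma 2(a) gives $M\gtrsim_\varsigma\kappa^2$ for every $\nu$. ∎
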